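# The Price of a Deadline in Elastic Hyperparameter Tuning with Independent Trials

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tuner with time to spare pays for a replacement run only after a run goes wrong. A tuner with a deadline must pay for replacements in advance. We determine how much more this costs on an elastic cloud. We assume that trials are independent, are in unlimited supply, and follow a known finite-state model. Learning curves and parallel scaling are otherwise arbitrary. Our benchmark is the best adaptive policy that trains each trial for at most $T$ rounds but has *no overall deadline*.

If the benchmark reaches a target loss with probability $1-\delta\ge0.96$ on a budget $B$, then our policy SEQUEL does so *within $T$ rounds* on a budget $(\ln\ln(1/\delta)+11)B$. The leading term is optimal in the worst case, including its constant. If the goal is instead to match an expected excess loss $\eta$ within a factor of three, the worst-case price is $(\frac12+o(1))(\ln\ln(1/\eta))^2$. On a fixed cluster, the price can be linear in $T$. SEQUEL is computable in time polynomial in the model size, $T$, $B$ and $\log(1/\delta)$. If 3SAT requires time $2^{n^{1-o(1)}}$, its ratio to the best policy that meets the deadline is also optimal, up to a constant, among polynomial-time methods of estimating that policy's budget.

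## 1 INTRODUCTION

Tuning a model means starting many training runs and stopping most of them early. On the cloud, the number of machines can change from one moment to the next, so the real constraints are a deadline and a bill. Dunlap et al. [4] formulated this problem and asked which allocation of resources over time gives the most accurate model. Their algorithm, SEER, performs well in experiments. Its analysis gives a sufficient condition for low loss, but does not compare SEER with the best possible policy.

Such a comparison is difficult even when the distribution of learning curves is known. A policy can let every decision depend on every trial, so its state space is exponentially large. The budget must hold on every run. The quantity to control is a small failure probability or a small excess loss, so a constant fraction of the optimal accuracy says little.

Deadlines are especially hard on reliability. Without one, a tuner can replace each failed run when it fails. If failures tend to show early, very high confidence costs little more than one full run. With a deadline, the replacements must already be running. Launching independent copies can multiply the bill by nearly $\ln(1/\delta)$, where $\delta$ is the failure probability.

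We show that elasticity reduces this overhead exponentially. All our results concern independent trials with a known finite-state model, and our contributions are these.

First, we give SEQUEL (Sequential Elimination with QUotas on ELastic resources). For $\delta\le0.04$, it meets the deadline with at most $\ln\ln(1/\delta)+11$ times the budget of the best policy that may run its $T$-round trials one after another. We prove a lower bound with the same leading term.

Second, we find the exact leading term of the price when no target loss is given.

Third, we determine, up to constants, how the price falls as the deadline is extended. We also show that a fixed cluster admits no bound independent of $T$.

Fourth, under a hardness assumption on 3SAT, we show that order $\ln\ln(1/\delta)$ is the best polynomial-time approximation ratio for the minimum budget at a hard deadline.

## 2 RELATED WORK

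**Successive halving** [10], **Hyperband** [11] and **ASHA** [12] eliminate trials by comparing their losses. **HyperSched** [13] adds a deadline on a fixed cluster, and **SEER** [4] adds elasticity. These methods need no model of the learning curves, and they are not guaranteed to compete with an arbitrary adaptive policy. Thananjeyan et al. study deadlines [18] and sublinear scaling [19] for best arm identification with sub-Gaussian rewards.

The closest model to ours is that of Streeter [17], who extends the **restart theory** of Luby et al. [14]. Given a distribution of learning curves, he shows that repeating one stopping rule minimizes the expected cost of reaching a target. That problem has no deadline and no hard budget. Grossman and Moshkovitz [6] show how sequential testing can reduce failure probabilities far more cheaply than repetition. This effect makes our benchmark demanding.

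Work on **budgeted learning** obtains a constant fraction of the optimal expected reward [8, 15], recently approaching $1-1/e$ in a large-budget regime [7]. Such guarantees allow a constant failure probability even when the optimal policy almost never fails. Goel et al. [5] minimize an expected minimum with an enlarged budget, for probes that consist of a single step.

Several of our tools are classical. We solve a risk-sensitive dynamic program [9] for one trial, as a multiplicative counterpart of Whittle's relaxation [20]. Lemma 10 is Lundberg's inequality [1]. The schedule in Theorem 4 follows the parallel depth-first schedules of Blelloch et al. [3]. Theorem 6 combines a theorem of Manurangsi [16] with standard polynomial fingerprints.

## 3 METHOD

### 3.1 Overview

A *trial* is a finite Markov decision process with start state $s_0$. Each state $s$ has a loss $\ell(s)\in[0,1]$, and $\ell(s_0)=1$. A *step* takes one round: it applies an action $a$, incurs an integer cost $c(s,a)\ge0$, and moves to a random next state. Steps from $s_0$ cost at least 1. No trial may take more than $T$ steps. Any number of trials can be launched, and their transitions are independent.

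In the setting of [4], with finitely many curves, the state is the part of the learning curve observed so far. The action is a number of resources $p\le p_{\max}$, which costs $p$ and advances training by $\lambda(p)$. Our model also allows crashes, scaling that depends on the configuration, and batch sizes that alter the curve.

In each round, a *policy* advances any set of trials by one step, using everything it has observed. The other trials wait unchanged. The policy has *budget* $B$ if it spends at most $B$ on every run. Its final loss $\widehat\ell$ is the least loss among the final states of the trials.

A policy is *on time* if it uses $T$ rounds. It is *unhurried* if it may use any finite number of rounds. For a target $v<1$, let $B_D(v,\delta)$ be the least budget with which a $D$-round policy achieves $\mathbb P(\widehat\ell>v)\le\delta$. Then $B_\infty\le B_T$. We write $L=\ln(1/\delta)$.

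SEQUEL has two parts. A *rule* tells each trial how many resources to use and when to stop, based only on that trial's history. *Quotas* limit how many trials may reach each level of spending.

### 3.2 Computing the Rule and the Quotas

Extend the state of a trial by its step count and its own spending, and forbid steps that take that spending above $B$. For a price $\theta>0$, define by backward induction

$$\Phi(s)=\min\Big\{\mathbb 1\{\ell(s)>v\},\ \min_a\ e^{\theta c(s,a)}\,\mathbb E[\Phi(s')\mid s,a]\Big\}.\tag{1}$$

The first option means stopping. Let $\pi$ be a rule that attains the minima.

Suppose a trial follows $\pi$ without interference, and let $C\le B$ be its total cost. Call it *good* if it ends with loss at most $v$, and *bad* otherwise. Then $\Phi(s_0)=\mathbb E[\mathbb 1_{\rm bad}\,e^{\theta C}]$. The rule is thus penalized for failures that are expensive to discover.

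**Algorithm 1** SEQUEL

**Require:** trial model, $T$, $B$, $v$, $L$, and $K$ (default $K=L+\ln2$).

1. Choose $\theta$ with $e^\theta$ rational and $\frac BL<\frac1\theta\le\frac BL\big(1+\frac1{10L}\big)$.
2. Compute $\Phi$ and $\pi$ from (1). If $\Phi(s_0)=1$, report *infeasible*.
3. Let $q=\mathbb P(\text{good})$, and prepare $n=\lceil K/q\rceil$ trials.
4. For $w=1,\dots,B$, let $X(w)$ be the number of these trials that are bad and have $C\ge w$. It has a known binomial law. Create $N(w)$ *tickets of level $w$*, where
$$N(w)=\min\{k\ge1:\ \mathbb P(X(w)\ge k)\le 2^{-k}e^{-K}\}.\tag{2}$$
5. In each of rounds $1,\dots,T$, go through the running trials in any order.
   - A step of $\pi$ that raises a trial's spending from $w_0$ to $w_1$ needs one ticket of each level $w_0+1,\dots,w_1$.
   - If all are available, consume them and schedule the step. Otherwise, eliminate the trial.
   - Run the scheduled steps in parallel.
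6. **Return** the trial with the least loss.

The computation is polynomial in the size of the model, $T$, $B$ and $L$.

### 3.3 Example

Suppose each round of training costs 1, and a trial reaches loss 0 after $T$ rounds unless it crashes. It crashes in round $t$ with probability $e^{-t}/T$. Take $T=\lceil L/\ln L\rceil$.

An unhurried policy restarts after each crash and needs a budget of only $L+T$. An on-time policy must start at least $L/(1+\ln T)$ trials, since they could all crash in the first round. Letting them all run costs about $L^2/\ln^2L$.

Late crashes are rare, however, so about $L/t$ trials give enough protection in round $t$. Thinning the population at this rate costs about $L\ln L$. We will see that this is optimal here, and that no other model has an asymptotically larger ratio.

### 3.4 Comparison with Prior Work

Quotas that decay like $1/w$ resemble the allocations in successive rejects [2] and successive halving. There, the harmonic shape hedges against unknown gaps between arms. Here it is needed even though the model is known.

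SEQUEL never ranks running trials against each other. Each quota is large enough that bad trials are very unlikely to fill it alone, so it does not matter who gets the tickets. Unlike SEER, SEQUEL needs a model of a trial.

## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A. Each unit of spending consumes a ticket, which gives the following.

**Fact 1.** *Algorithm 1 is on time and spends at most $\sum_wN(w)$.*

Our main result determines the price of a deadline for a given target.

**Theorem 2.** *Let $\delta\le0.04$.*

*(a) For every trial model, $T$ and $v<1$, SEQUEL reports infeasible only if $B_\infty(v,\delta)>B$. Otherwise it achieves $\mathbb P(\widehat\ell>v)\le\delta$ and spends at most $(\ln\ln(1/\delta)+11)B$. In particular,*
$$B_\infty(v,\delta)\le B_T(v,\delta)\le\big(\ln\ln(1/\delta)+11\big)B_\infty(v,\delta).$$

*(b) As $\delta\to0$, the models of Section 3.3 satisfy*
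$$B_T(0,\delta)\ge(1-o(1))\ln\ln(1/\delta)\,B_\infty(0,\delta).$$

The factor in (a) does not depend on the deadline, the budget, the scaling function or the shape of the curves. Since $B_\infty\le B_T$, it also bounds the ratio between SEQUEL and the best on-time policy.

A user may want the lowest possible loss without naming a target. Let $d(v)$ be the least value of $\mathbb P(\widehat\ell>v)$ over unhurried policies with budget $B$, where each $v$ may use a different policy. Let $\ell^\star$ be the least loss of any state.

**Theorem 3.** *(a) For every trial model, $T$, $B$ and $\delta\le0.04$, one can compute in polynomial time a single on-time policy such that*
$$\mathbb P(\widehat\ell>v)\le\max\{d(v),\delta\}\quad\text{for every $v$ with }d(v)\le\tfrac12.$$
*Its budget is $(\frac12+o(1))(\ln\ln(1/\delta))^2B$, where the $o(1)$ term depends only on $\delta$ and vanishes as $\delta\to0$. In particular, if an unhurried policy with budget $B$ has $\mathbb E[\widehat\ell-\ell^\star]\le\eta\le0.04$, then taking $\delta=\eta$ gives $\mathbb E[\widehat\ell-\ell^\star]\le3\eta$.*

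*(b) Fix $\epsilon\in(0,\frac12)$ and $A\ge1$. There are instances with $\ell^\star=0$ and arbitrarily small $\eta$ in which an unhurried policy with budget $B$ has $\mathbb E\widehat\ell\le\eta$, while every on-time policy with budget $(\frac12-\epsilon)(\ln\ln(1/\eta))^2B$ has $\mathbb E\widehat\ell>A\eta$.*

Next we allow the job some extra time, while each trial remains limited to $T$ steps.

**Theorem 4.** *For $\epsilon\in(0,1]$ and $\delta\le0.04$, the supremum of $B_{T+\lceil\epsilon T\rceil}(v,\delta)/B_\infty(v,\delta)$ over models, $T$ and attainable targets $v<1$ is*
$$\Theta\big(\min\{1/\epsilon,\ \ln\ln(1/\delta)\}\big).$$

Elasticity is essential for the second term in this minimum. A *fixed cluster* of size $m$ can spend at most $m$ per round, and pays $m$ in every round.

**Proposition 5.** *For each $T$ there is a model with $B_T(0,0.04)\le5T$ in which, for every integer $s\ge0$, a fixed cluster that reaches loss 0 with probability at least $\frac12$ within $T+s$ rounds pays at least $T^2/(2s+2)$.*

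Theorem 2(b) leaves open whether another efficient method could come much closer to $B_T$ itself. The next result rules this out.

**Theorem 6.** *Assume that for no $\xi>0$ can 3SAT on $n$ variables be decided in deterministic time $O(2^{n^{1-\xi}})$. There is $c>0$ such that, for every sufficiently small fixed $\delta$, no deterministic algorithm running in time polynomial in the model size, $T$ and $B$ distinguishes*
$$B_T(0,\delta)\le B\qquad\text{from}\qquad B_T(0,\sqrt\delta)>c\ln\ln(1/\delta)\,B.$$

Step 2 of SEQUEL does distinguish these cases when the factor is $\ln\ln(1/\delta)+11$.

Finally, the unlimited supply of trials can be dropped at a small loss in the exponent.

**Corollary 7.** *Consider a finite list of independent trials, each with its own known model and each available once. Suppose an unhurried policy with budget $B$ misses $v$ with probability at most $\delta\le0.04$. For every $\epsilon\in(0,1)$, some on-time policy with budget $(\ln\ln(1/\delta)+11)B/\epsilon$ misses $v$ with probability at most $2\delta^{1-\epsilon}$.*

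## 5 CONCLUSION

**Limitations:** We assume a known model, and estimating very small failure probabilities from logs may take a great deal of data. Independence excludes copying checkpoints between trials and learning about one configuration from another. We do not model resizing delays or report experiments. The additive constant 11 is not optimized, and it dominates at everyday values of $\delta$. The instances in Theorem 6 are artificial and use actions that change a trial's trajectory, so special classes of curves may allow better ratios.

**Summary:** For independent trials with a known model, a tuning job can be compressed into the time allowed for one trial. The worst-case budget factor is asymptotically $\ln\ln(1/\delta)$ for one target, and $\frac12(\ln\ln(1/\delta))^2$ for all quantiles from the median to $1-\delta$ at once. Both are achieved by single-trial rules combined with spending quotas.

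## A PROOFS OF THEORETICAL RESULTS

We begin with four lemmas. The first reduces any policy to single-trial quantities. It allows each trial $i$ its own model, and writes $\Phi_i$ for the value of (1) at that trial's start state.

**Lemma 8.** *Every unhurried policy with budget $B$ on trials $1,\dots,n$ satisfies $\prod_i\Phi_i\le e^{\theta B}\,\mathbb P(\widehat\ell>v)$.*

*Proof.* Let $S_t$ be the total spending and $s_{i,t}$ the state of trial $i$ after round $t$. Set $M_t=e^{\theta S_t}\prod_i\Phi(s_{i,t})$. Given the history and the chosen actions, the transitions are independent. By (1), each trial that takes a step satisfies $e^{\theta c}\,\mathbb E\Phi(s')\ge\Phi(s)$. Hence $M_t$ is a submartingale.

After deleting idle rounds, the policy lasts at most $nT$ rounds. Since $\Phi(s)\le\mathbb 1\{\ell(s)>v\}$, the final value of $M_t$ is at most $e^{\theta B}\mathbb 1\{\widehat\ell>v\}$. Taking expectations proves the claim. □

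The second lemma is the core of the upper bounds.

**Lemma 9.** *Let independent trials follow rules with costs $C_i\le B$ and success probabilities $q_i$, where $\mathbb E[\mathbb 1_{\rm bad}\,e^{\theta C_i}]\le1$. Run them as in step 5, with the quotas (2) for some $K>0$. Then*
$$\mathbb P(\widehat\ell>v)\le\prod_i(1-q_i)+e^{-K},\qquad\sum_{w=1}^BN(w)\le B+\frac{K\ln(1+\theta B)+2e\sum_iq_i}{\theta}.$$

*Proof.* Sample in advance the path that each trial would follow without interference. Suppose that some trial is good and that $X(w)<N(w)$ for all $w$. We claim that a good trial finishes.

If no level ever runs out of tickets, no trial is eliminated and the claim holds. Otherwise, let $w$ be the highest level that ever runs out. Its $N(w)$ tickets went to distinct trials with $C_i\ge w$, so one of these trials is good. After receiving its ticket, that trial needs only higher levels, which never run out. It therefore finishes.

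No trial is good with probability $\prod_i(1-q_i)$. If $X(w)\ge N(w)=k$, then $X(w')\ge k$ at the smallest $w'$ with $N(w')=k$, because $X$ is nonincreasing. A union bound over $k$ shows that $X(w)\ge N(w)$ for some $w$ with probability at most $\sum_{k\ge1}2^{-k}e^{-K}=e^{-K}$. This proves the first bound.

For the second, let $\mu(w)=\mathbb EX(w)$. For $x\ge0$, the Chernoff bound with parameter $\ln2+1+\theta x$ gives
$$\mathbb P(X(w)\ge k)\le2^{-k}\exp\big(2e\,\mu(w)e^{\theta x}-(1+\theta x)k\big).$$
Consequently,
$$N(w)\le1+\frac K{1+\theta x}+2e\,\mu(w)e^{\theta x}.$$
Integrate over $x\in[w-1,w]$ and sum over $w$. The first two terms contribute $B+(K/\theta)\ln(1+\theta B)$. The third contributes $2e/\theta$ times
$$\sum_w\mu(w)\big(e^{\theta w}-e^{\theta(w-1)}\big)=\sum_i\mathbb E\big[\mathbb 1_{\rm bad}(e^{\theta C_i}-1)\big]\le\sum_iq_i.\qquad\square$$

**Lemma 10.** *Run independent copies of a rule with $q>0$ and $\mathbb E[\mathbb 1_{\rm bad}\,e^{\theta C}]\le1$, one after another. The cost $W$ of the copies before the first good one satisfies $\mathbb P(W\ge x)\le e^{-\theta x}$.*

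*Proof.* The running product of the variables $\mathbb 1_{\rm bad}\,e^{\theta C}$ is a nonnegative supermartingale starting at 1. It reaches $e^{\theta x}$ if $W\ge x$. Apply the maximal inequality. □

In the lower bounds, a crash is observed and is permanent. Crashed and unfinished trials have loss 1.

**Lemma 11.** *Suppose success requires one trial to be trained in each of $R$ given rounds, at cost 1 per round. Suppose that in the $t$-th of these rounds, each trial still eligible crashes independently with conditional probability at least $e^{-a_t}$, where $a_t>0$. Then a policy with budget $b$ fails with probability at least $e^{-b/S}$, where $S=\sum_{t\le R}1/a_t$.*

*Proof.* Let $n_t$ be the number of eligible trials trained in the $t$-th round. Since $\sum_tn_t\le b$, every run has a $t$ with $n_ta_t\le b/S$. The first such round can be recognized before its outcomes are drawn. With conditional probability at least $e^{-b/S}$, all $n_t$ trials then crash, and no eligible trial remains. □

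**Proof of Theorem 2.** (a) A policy with budget $B$ launches at most $B$ trials. If it fails with probability at most $\delta$, Lemma 8 gives $\Phi(s_0)^B\le e^{\theta B-L}<1$. So SEQUEL does not report infeasible.

Now suppose $\Phi(s_0)<1$. Then $\pi$ takes at least one step, so $C\ge1$ and $(1-q)e^\theta<1$. This gives $1/q<1+1/\theta$, so $n$ is polynomially bounded.

We have $K\le nq\le K+1$. By Lemma 9, the failure probability is at most $2e^{-K}=\delta$. The spending, divided by $B$, is at most
$$1+\Big(1+\frac1{10L}\Big)\Big[\Big(1+\frac{0.7}L\Big)\ln(1+L)+2e\Big(1+\frac{1.7}L\Big)\Big].$$
Since $L\ge3$, the square bracket is at most $\ln L+9.2$, and the whole expression is at most $\ln L+11$.

(b) Training until a crash or completion gives $\mathbb E[\mathbb 1_{\rm bad}\,e^C]=1$. By Lemma 10, $B_\infty\le L+T=(1+o(1))L$. For on-time policies, apply Lemma 11 with $a_t=t+\ln T$:
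$$B_T\ge L\sum_{t=1}^T\frac1{t+\ln T}\ge L\ln\frac T{1+\ln T}=(1-o(1))L\ln L.\qquad\square$$

**Proof of Theorem 3(a).** Put $\alpha=(\ln L)^{-1/2}$ and $L_j=(1+\alpha)^j\ln2$. Let $J$ be the last index with $L_J\le L$. Define $\Delta_0=L_1$, and $\Delta_j=L_{j+1}-L_j$ for $j\ge1$.

For $0\le j\le J$, let $v_j<1$ be the least state loss at which SEQUEL, with parameter $L_j$, does not report infeasible. Skip $j$ if there is none. Run independent copies of SEQUEL in parallel, the $j$-th with parameters $v_j$, $L_j$ and $K_j=\Delta_j+\ln2$. By Lemma 9, copy $j$ misses $v_j$ with probability at most $e^{-\Delta_j}$.

Take $v<1$ with $d(v)\le\frac12$, and let $j\le J$ be the largest index with $d(v)\le e^{-L_j}$. By Lemma 8, $v_i$ exists and is at most $v$ for all $i\le j$. Therefore
$$\mathbb P(\widehat\ell>v)\le e^{-\Delta_0-\dots-\Delta_j}=e^{-L_{j+1}}\le\max\{d(v),\delta\}.$$
It follows that $\mathbb P(\widehat\ell>v)\le2d(v)+\delta$ for every $v$. Integrating over $[\ell^\star,1]$ gives the claim about expectations.

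Since $K_j+1\le\alpha L_j+3$, copy $j$ spends at most
$$B\Big[1+\Big(\alpha+\frac3{L_j}\Big)\Big(1+\frac1{L_j}\Big)\big(\ln(1+L_j)+2e\big)\Big]=B\,[\alpha\ln L_j+O(1)].$$
Here $\ln L_j\le j\alpha$ and $J\le(1+O(\alpha))(\ln L)/\alpha$. The total is at most
$$B\big[\tfrac12\alpha^2J^2+O(J)\big]\le B\big[\tfrac12\ln^2L+O(\ln^{3/2}L)\big].\qquad\square$$

**Proof of Theorem 3(b).** Let $L$ be a large parameter. Put $\rho=1+1/\ln L$, $T=\lceil L/\ln^3L\rceil$ and $a=\ln(2T)$. Define $L_j=L\rho^{j-J}$ for $1\le j\le J$, with $J$ as large as possible subject to $L_1\ge\ln^3L$. Then $J=(1+o(1))\ln^2L$. Set $\gamma_j=L_j/L$, $v_1=0$ and $v_{j+1}=e^{L_j-L}$.

At launch, the policy chooses one of $J$ families of configurations. Each step costs 1. A trial of family $j$ crashes at step $t$ with unconditional probability $e^{-\gamma_jt-a}$. If it completes $T$ steps, its loss is $v_j$.

*The unhurried policy.* Work through the families $J,J-1,\dots,1$, restarting each until one trial completes. Stop if the budget $B=L+JT=(1+o(1))L$ runs out.

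Let $W_i$ be the cost of the crashes before the first completion in family $i$. One trial of that family has $\mathbb E[\mathbb 1_{\rm crash}\,e^{\gamma_iC}]=\frac12$, so summing a geometric series gives $\mathbb Ee^{\gamma_iW_i}\le2$. Since $\gamma_i\ge\gamma_j$ for $i\ge j$,
$$\mathbb P(\widehat\ell>v_j)\le\mathbb P\Big(\sum_{i\ge j}W_i>L\Big)\le2^Je^{-L_j}.$$
Thus $\mathbb E\widehat\ell\le\sum_jv_{j+1}2^Je^{-L_j}=J2^Je^{-L}=:\eta$. Note that $\eta\to0$ and $\ln\ln(1/\eta)\le\ln L$.

*On-time policies.* Let $n_{j,t}$ count the uncrashed trials of family $j$ that take their $t$-th step in round $t$. Only these trials can still finish. Write $c_{j,t}=\gamma_jt+a$ and $M_{k,t}=\sum_{j\le k}n_{j,t}c_{j,t}$. Call round $t$ *exposed* if $M_{k,t}\le(1-\epsilon)L_k$ for some $k\ge1$.

Suppose a run has no exposed round. Because $c_{k,t}$ increases with $k$, the sum
$$\sum_kn_{k,t}=\sum_k\frac{M_{k,t}-M_{k-1,t}}{c_{k,t}}$$
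increases with each of $M_{1,t},\dots,M_{J,t}$. Setting $L_0=0$, we obtain
$$\sum_kn_{k,t}\ge(1-\epsilon)\sum_k\frac{L_k-L_{k-1}}{c_{k,t}}\ge(1-\epsilon)\Big(1-\frac1\rho\Big)\sum_k\frac L{t+a/\gamma_k}.$$
Moreover,
$$\sum_{t\le T}\frac1{t+a/\gamma_k}\ge\ln\frac{\gamma_kT}{2a}\ge\ln L_k-O(\ln\ln L).$$
We also have $\sum_k\ln L_k\ge\frac12J\ln L$ and $(1-1/\rho)J=(1+o(1))\ln L$. So the run spends at least $(1-\epsilon)(\frac12-o(1))L\ln^2L$, which exceeds the stated budget for large $L$.

Every run therefore has an exposed round. Condition on the history at the first one, before its outcomes are drawn, and take a witness $k$. With probability at least $e^{-(1-\epsilon)L_k}$, all eligible trials of families $1,\dots,k$ crash. In that case $\widehat\ell\ge v_{k+1}=e^{L_k-L}$. Hence $\mathbb E\widehat\ell\ge e^{\epsilon L_1-L}$. This exceeds $A\eta$ for large $L$, because $L_1/J\to\infty$. □

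**Proof of Theorem 4.** Write $s=\lceil\epsilon T\rceil$.

*Upper bound.* By Theorem 2, it remains to prove a bound of $O(1/\epsilon)$. Take $B=B_\infty$ and the rule $\pi$ from SEQUEL, and order an infinite sequence of copies. Call the copies up to and including the first good one the *prefix*. By Lemma 10, the prefix costs at most $L/\theta+B\le3B$ with probability at least $1-\delta$.

In each round, hand out $3B/s$ units of credit to the unfinished copies in order. Each receives at most what it still needs for its next step, and takes that step once it is fully funded. In every round, either all the credit goes to the prefix, or every unfinished copy in the prefix takes a step.

On the event above, the first case occurs at most $s$ times, so the prefix finishes within $T+s$ rounds. The total credit is $3B(T+s)/s\le3B(1+1/\epsilon)$.

*Lower bound.* Let $T=\lfloor\log_2L\rfloor$. Step $j\in\{1,\dots,T\}$ costs $2^j$ and crashes with conditional probability $e^{-3\cdot2^j}$. Completing all steps gives loss 0. A crash at step $j$ costs less than $2\cdot2^j$ in total, so Lemma 10 applies with $\theta=1$ and gives $B_\infty\le3L$.

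Suppose $s+1\le T/2$. A policy with budget $b$ spends at most $2b/T$ in at least $s+1$ of the first $T$ rounds. In each such round, all trials being trained crash with conditional probability at least $e^{-6b/T}$. If this happens in the first $s+1$ such rounds, every uncrashed trial has waited $s+1$ times and cannot finish.

Hence $b\ge LT/(6(s+1))$, and the ratio is at least $\min\{1/\epsilon,T\}/54$. If instead $s+1>T/2$, then $\min\{1/\epsilon,T\}\le8$, and the trivial lower bound of 1 suffices. □

**Proof of Proposition 5.** Each step costs 1. A trial survives its first step with probability $1/T$, and then reaches loss 0 after $T$ steps in all. Launching $4T$ trials and continuing one survivor fails with probability at most $e^{-4}<0.04$.

A fixed cluster of size $m$ can launch at most $m(s+1)$ trials early enough to finish. It therefore needs $m(s+1)/T\ge\frac12$, and it pays at least $mT$. □

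**Proof of Theorem 6.** We use Theorem 1 of [16], with its parameter set to $\frac12$. Under our assumption, no deterministic polynomial-time algorithm, given an $n$-vertex graph and $k\le n$, distinguishes these cases:

- **Yes:** the graph has a $k$-clique.
- **No:** every $k$ vertices span at most $\sigma\binom k2$ edges, where $\sigma=2^{-\sqrt{\log_2n}}$.

We may assume that $n$ and $k$ exceed any given constant, since bounded $k$ can be handled by exhaustive search.

*Parameters.* Let $\Lambda=\log_2(1/\delta)$, and let $r$ be the largest power of two that is at most $\Lambda^{1/4}$. Set
$$m=\lfloor(r\ln r)/8\rfloor,\qquad h=\lceil(\Lambda+2)/r\rceil,\qquad u=8hr,\qquad n_1=\lceil2n\ln n\rceil.$$
Put $f(d)=\lceil\log_2(8m^2d^2)\rceil$. Choose an integer $d_0=O(r\log r)$, with $d_0\ge\log_2r$, such that $2rf(d)\le d/2$ for all $d>d_0$.

*The model.* A trial passes through five phases. Steps with no stated cost are free.

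1. *Sampling*, at cost $1/n_1$. The trial receives a uniformly random vertex.
2. *Lottery*, at cost $1/k$. It survives with probability $u/k$.
3. *Entry*, at cost 1. The policy chooses a role $i\in\{1,\dots,r\}$ and an ordered $r$-clique whose $i$-th vertex is the trial's vertex. The clique is stored as a string $x$ of $r\lceil\log_2n\rceil$ bits. If no such clique exists, the trial cannot continue.
4. *Compression*, repeated while $x$ has length $d>d_0$. Treat the bits of $x$ as the coefficients of a polynomial over the field with $2^{f(d)}$ elements. In one step, the trial draws a uniform field element $z_i$. In the next, the policy chooses $z_j$ for all $j\ne i$, and $x$ becomes $(z_1,\dots,z_r,x(z_1),\dots,x(z_r))$. The final string is padded to $d_0$ bits.
5. *Training.* Index consecutive time slots, each of $r$ steps, by the $2^{md_0}$ polynomials $Z$ of degree below $m$ over the field with $2^{d_0}$ elements. The trial first draws a uniform $Z$ among those for which the first $\log_2r$ bits of $Z(x)$ encode $i$. It then steps through all the slots. In its own slot, each step costs 1, and it crashes at the $t$-th step with unconditional probability $4^{-ht}$.

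Completing every phase gives loss 0. Let $T$ be the total number of steps, so a trial that ever waits cannot succeed. For fixed $\delta$, the model has size polynomial in $n$. Multiplying all costs by $n_1k$ makes them integers.

*The Yes case.* Launch $n_1$ trials. Every vertex appears, except with probability at most $1/n$. Send one trial for each clique vertex into the lottery. By a Chernoff bound, at least $r$ survive, except with probability $e^{-u/8}\le\delta/4$.

Enter $r$ survivors with distinct roles and the same ordered clique. During compression, give each trial the field elements drawn by the others. Their strings stay equal, so their distinct roles force distinct slots.

Train them in slot order, until one passes its slot or the crashes have cost at least $r$. One of these must happen, since each crash costs at least 1. By Lemma 10 with $\theta=h\ln2$, the second outcome has probability at most $2^{-hr}\le\delta/4$. The total cost is at most $2+r+2r\le4r$. Hence $B_T(0,\delta)\le4r$ for large $n$.

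*The No case.* Consider an on-time policy with budget $m$, and ignore trials that have waited. It launches at most $mn_1$ trials, so with probability $1-o(1)$ no vertex appears more than $\ln^2n$ times.

At most $mk$ trials take the lottery, all in round 2. Their vertices span at most $\sigma(mk)^2$ edges, as one sees by averaging over $k$-subsets or by extending a smaller set to size $k$. On the event above, the expected number of surviving pairs with adjacent vertices is at most $\sigma m^2u^2\ln^4n=o(1)$.

If there is no such pair, trials that enter with different roles have different strings. At most $m$ trials enter.

Suppose two trials with roles $i\ne j$ hold different strings $x,y$ of length $d$. Their compressed strings can agree only if $x(z_j)=y(z_j)$, where $z_j$ is the element drawn by the second trial. This has probability at most $d/2^{f(d)}\le1/(8m^2d)$. Lengths at least halve at each compression, so a union bound over pairs and compressions gives at most $\frac18$.

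With probability at least $\frac12$, then, equal final strings belong only to equal roles. By interpolation at no more than $m$ points, some polynomial $Z$ is allowed for all the remaining trials. They draw their slots in the same round, and all draw $Z$ with probability at least $2^{-m^2d_0}$.

On this event, apply Lemma 11 to that slot with $a_t=ht\ln4$. The policy fails with conditional probability at least $4^{-hm/\ln r}\ge2^{-hr/4}$.

Since $m^2d_0=O(r^3\log^3r)=o(\Lambda)$ and $hr=(1+o(1))\Lambda$, the overall failure probability is at least $2^{-(1/4+o(1))\Lambda}$. This exceeds $\sqrt\delta$ for small $\delta$, so $B_T(0,\sqrt\delta)>m$. Finally, $m/(4r)=\Omega(\ln\ln(1/\delta))$. □

**Proof of Corollary 7.** Multiply the price $\theta$ from step 1 by $\epsilon$, and compute (1) for each trial. Then $1-q_i\le\Phi_i\le1$, and Lemma 8 gives $\prod_i(1-q_i)\le\delta^{1-\epsilon}$.

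With $K=L+\ln2$, keep the shortest prefix of the list for which $\sum_iq_i\ge K$, or the whole list if there is none. The kept trials have $\sum_iq_i\le K+1$ and $\prod_i(1-q_i)\le\delta^{1-\epsilon}$. Lemma 9 and the calculation in Theorem 2(a) finish the proof. □
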